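# On the Tails of Stationary Processes with Linear Bayesian Interpolators

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bayesian interpolator of a symmetric α-stable AR(1) process is linear, and its kernel is an exponential spline that is asymmetric unless α = 2. We remove the autoregressive model and ask what this kernel alone implies. For 1 < α < 2, we show that every nonzero, integrable, stationary process that has this interpolator for all finite sets of samples has tails of order at least $x^{-\alpha}$, in an averaged sense. In particular, its moment of order α is infinite, although the process need not be stable. We then consider arbitrary summable filters that interpolate uniform samples at their midpoints. Such a filter is Bayesian for some stationary sequence with nondegenerate samples and finite moments of all orders below α if and only if its frequency response lies in an explicit convex set, which is the union of the ellipses enclosed by the α-stable AR(1) responses. Finally, we find the exact sampling period up to which the stable midpoint rule alone excludes moments of order above α, and the critical order beyond that period.**

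***Index Terms*—Alpha-Stable Process, Bayesian Estimator, Exponential Spline, Harness, Heavy Tails, Interpolation.**

## I. Introduction

Linear interpolators are usually justified by a Gaussian model, but conditional means can also be linear under stable laws [1]–[3]. Amini, Thévenaz, Ward, and Unser [1] proved that the Bayesian interpolator of a symmetric α-stable AR(1) process with whitening operator $\mathrm D+\kappa\mathrm I$ is linear, with the kernel

$$\beta_\kappa^{(\alpha)}(x)=e^{-\kappa(1-\alpha/2)x}\,\frac{\sinh\big(\alpha\kappa(1-|x|)/2\big)}{\sinh(\alpha\kappa/2)},\qquad |x|\le1. \tag{1}$$

For $\kappa\ne0$, they also showed that no other symmetric integrable innovation gives a linear interpolator. A curious feature of (1) is that the index $\alpha$, which describes rare events, can be read from a conditional mean.

Processes with linear two-sided regressions go back to the harnesses of Hammersley [4], [5]. Their distributions and moments have mostly been studied under additional hypotheses on conditional variances [6], [7]. The closest work to ours is that of Williams [8] and Kingman [9], [10]: finite variance imposes a symmetry on the regression coefficients, and integrable families without this symmetry exist. For (1) with $\alpha<2$, this tells us that the variance is infinite. To our knowledge, the sharp exponent has not been identified.

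### A. Scope

We ask whether the tail index belongs to the autoregressive model or to the interpolator itself. In other words, can a stationary process with lighter tails have the same Bayesian interpolator? All processes in this paper are real, strictly stationary, and integrable. We assume no Markov property, independent innovations, or symmetry of distributions.

### B. Contribution

For $1<\alpha<2$ and arbitrary sampling points, we show that the interpolator forces the tails. For midpoint interpolation at one period, we determine which summable filters are compatible with which moments.

Some ingredients are known. Reducing an $L^p$ inequality to a two-point space is standard for symmetric Markov semigroups [11]–[13]. The constant $\mu_\alpha$ below occurs in the study of the numerical index of $\ell^p$ [14], and our ellipses and polynomials are those of harmonic analysis on homogeneous trees [15].

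### C. Outline

Section II describes the model and Section III states the results. Sections IV and V develop the tools for the proofs, which are in Section VI. Section VII gives examples, and Section VIII concludes.

## II. Model

### A. Arbitrary Samples

Let $\kappa\neq0$ and $1<\alpha\le2$. A process $s$ is *of type* $(\kappa,\alpha)$ if, for every finite set of sampling points and every $x$ between two consecutive points $x_0$ and $x_1=x_0+T$,

$$\mathbb E\{s(x)\mid\text{samples}\}=s(x_0)\,\beta_{\kappa T}^{(\alpha)}\Big(\frac{x-x_0}{T}\Big)+s(x_1)\,\beta_{\kappa T}^{(\alpha)}\Big(\frac{x-x_1}{T}\Big). \tag{2}$$

The right-hand side is the combination of $e^{-\kappa x}$ and $e^{(\alpha-1)\kappa x}$ that passes through the two samples. The stable AR(1) process is of this type, by [1, Theorem 1], a change of time scale, and the Markov property. Time reversal changes the sign of $\kappa$, so we may take $\kappa>0$.

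### B. Midpoint Filters

Let $h\in\ell^1(\mathbb Z)$ be real and supported on the odd integers, with frequency response $H(\theta)=\sum_kh[k]e^{-ik\theta}$. A stationary sequence *admits* $h$ if

$$\mathbb E\big\{s[k]\ \big|\ \{s[2m]\}_{m\in\mathbb Z}\big\}=(h*s)[k]\qquad\text{for odd }k, \tag{3}$$

and its samples are *nondegenerate*, meaning that $\sum_mf[m]s[2m]$ is a nonzero random variable for every nonzero $f\in\ell^1$. Nondegeneracy says exactly that the filter in (3) is unique.

Put $s[k]=s(kT/2)$, $\gamma=2/\alpha-1$, and $u=\alpha\kappa T/4$. The midpoint filter given by (2) has two taps:

$$h[\pm1]=\frac{e^{\mp\gamma u}}{2\cosh u},\qquad H(\theta)=\frac{\cosh(\gamma u+i\theta)}{\cosh u}. \tag{4}$$

### C. Admissible Region

The response (4) traces an ellipse with foci $\pm1/\cosh u$ and semi-axes $\cosh(\gamma u)/\cosh u$ and $\sinh(\gamma u)/\cosh u$. We denote the filled, possibly degenerate, ellipse by $\mathcal E_{\alpha,u}$ and define

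$$\Omega_\alpha=\bigcup_{u\ge0}\mathcal E_{\alpha,u},\qquad \mu_\alpha=\max_{u\ge0}\frac{\sinh(\gamma u)}{\cosh u}. \tag{5}$$

Thus, $\Omega_2=[-1,1]$. For $\alpha<2$, the maximum is attained only at the positive solution $u_\alpha$ of

$$\tanh(u)\tanh(\gamma u)=\gamma. \tag{6}$$

## III. Main Results

We first record that, under mild conditions, there are no other linear two-point interpolators. The proof is in Appendix C.

**Proposition 1.** *Let $s$ be stationary, integrable, and continuous in probability, and let the variables $s(x)$ span a space of dimension greater than two. Suppose that, for every finite set of samples, the Bayesian interpolator is a linear combination of the two neighboring samples. Then $s$ is of type $(\kappa,\alpha)$ for some $\kappa\neq0$ and $1<\alpha\le2$.*

We measure tails by the truncated moment

$$\mathcal T(R)=R^\alpha\,\mathbb E\min\big\{s(0)^2/R^2,\ |s(0)|/R\big\}.$$

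**Theorem 1.** *For $1<\alpha<2$, there is a constant $c_\alpha>0$ such that every stationary integrable process of type $(\kappa,\alpha)$ satisfies*

$$\mathcal T(R')\ge c_\alpha\mathcal T(R)\qquad\text{for all }R'\ge R>0. \tag{7}$$

*Consequently, unless $s(0)=0$ almost surely,*

$$\limsup_{x\to\infty}x^\alpha\,\mathbb P\{|s(0)|>x\}>0\qquad\text{and}\qquad\mathbb E|s(0)|^\alpha=\infty.$$

The order is sharp, since $\mathcal T$ is bounded for the stable AR(1) process. The conclusion cannot be strengthened to stability, as Section VII shows.

The stable kernels also govern all other midpoint filters.

**Theorem 2.** *Let $1<\alpha\le2$, and let $h\in\ell^1$ be real and supported on the odd integers.*

*(i) Some stationary sequence with finite moments of all orders $p<\alpha$ admits $h$ if and only if $H(\theta)\in\Omega_\alpha$ for all $\theta$.*

*(ii) If $\alpha<2$ and $H$ takes its values in the interior of $\Omega_\alpha$, then the sequence can be chosen mixing and with a finite moment of order $\alpha$.*

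Applying this criterion to (4) reveals a threshold in the sampling period.

**Theorem 3.** *Let $1<\alpha<2$ and $u=\alpha\kappa T/4>0$. Let $\alpha^*$ be the supremum of the orders $p$ for which some stationary sequence in $L^p$ admits the filter (4). If $u\le u_\alpha$, then $\alpha^*=\alpha$. If $u>u_\alpha$, then $\alpha^*$ is the unique solution in $(\alpha,2)$ of*

$$\mu_{\alpha^*}=\frac{\sinh(\gamma u)}{\cosh u}. \tag{8}$$

## IV. Preliminaries

**Lemma 1.** *The set $\Omega_\alpha$ is compact and convex, and $\Omega_\alpha=\bigcap_{1<p<\alpha}\Omega_p$. Its squared support function in the direction $e^{i\varphi}$ is the maximum over $u\ge0$ of*

$$f_{\gamma,m}(u)=\frac{\sinh^2(\gamma u)+m}{\cosh^2u},\qquad m=\cos^2\varphi.$$

*For $\alpha<2$, the maximizer is unique, every positive critical point is the maximizer, and each interior point of $\Omega_\alpha$ is interior to some $\mathcal E_{\alpha,u}$.*

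**Proof.** The ellipses vary continuously and shrink to $\{0\}$ as $u\to\infty$, which gives compactness. Their squared support functions are $f_{\gamma,m}(u)$.

Let $\alpha<2$. As a function of $\cosh^2u$, the numerator of $f_{\gamma,m}$ has the strictly decreasing derivative $\gamma\sinh(2\gamma u)/\sinh(2u)$. It is therefore strictly concave, which proves the assertions about the maximizer. Hence, each nonzero linear functional is maximized at a single point of $\Omega_\alpha$, so $\Omega_\alpha$ contains the boundary of its convex hull. Being star-shaped about $0$, it is convex.

If $w$ is an interior point, then $(1+\epsilon)w\in\mathcal E_{\alpha,u}$ for some $\epsilon>0$ and some $u$. If $u>0$, then $w$ is interior to this ellipse. Otherwise, $w\in(-1,1)$ is interior to all the ellipses with small $u>0$. The intersection formula holds because the support function is continuous and nondecreasing in $\gamma\in[0,1)$. ■

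From now on, $\lesssim$, $\gtrsim$, $c$, and $C$ involve positive constants that depend only on $\alpha$. Let $\Phi(x)=x^2$ for $|x|\le1$ and $\Phi(x)=2|x|-1$ otherwise. This function is convex and within a factor 2 of $\min\{x^2,|x|\}$, while $\Phi(\sqrt t)$ is concave. For $\lambda\ge1$,

$$\lambda\Phi(x)\le\Phi(\lambda x)\le\lambda^2\Phi(x),\qquad \Phi(x+y)\le\Phi(x)+\Phi'(x)y+2\Phi(y). \tag{9}$$

The last inequality follows from $|\Phi'(x+t)-\Phi'(x)|\le2\Phi'(|t|)$. For a complex random variable $Z$, set

$$M_Z(\sigma)=e^{\alpha\sigma}\,\mathbb E\Phi(e^{-\sigma}|Z|).$$

Then $M_{Z+Z'}\lesssim M_Z+M_{Z'}$. We write $M_s$ for $M_{s(0)}$.

## V. Alternating Sums

In this section, $s$ is a nonzero process of type $(\kappa,\alpha)$ with $1<\alpha<2$. Fix $\sigma_*\in\mathbb R$. The function $M_s$ is continuous and vanishes at $-\infty$, so it attains a maximum on $(-\infty,\sigma_*]$. Scaling $s$ translates $M_s$ and multiplies it by a constant. We may therefore assume that

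$$\sigma_*\ge0,\qquad M_s(\sigma)\le M_s(0)=:K\quad\text{for }\sigma\le\sigma_*. \tag{10}$$

To prove (7), it suffices to show that $M_s(\sigma_*)\gtrsim K$.

Choose $T$ so that $u=u_\alpha$, and put $A=h[1]$, $B=h[-1]$ in (4). Then $A+B<1$ and $B-A=\mu:=\mu_\alpha$. By (2), the residual

$$v[k]=s[k]-As[k-1]-Bs[k+1]$$

has zero conditional mean given any finite set of $s[m]$ with $m\ne k$. For even $N$, let

$$Z_N=\sum_{k=1}^N(-1)^k\big(s[2k]+i\,s[2k+1]\big),$$

and let $Z_N'$ be the same sum over $N<k\le2N$. These two sums have the same law, and $Z_N+Z_N'=Z_{2N}$. A *block of order $N$* is $Z_N$ or one of the four sums $Z_N+i^nZ_N'$.

For a block $Z$, let $\tilde Z$ be obtained by replacing $s$ with $v$. Shifting indices gives

$$\tilde Z=(1+i\mu)Z+b. \tag{11}$$

For $Z_N$, the boundary term is $b=A(s[1]-s[2N+1])+iB(s[2]-s[2N+2])$. For the other blocks it is a sum of two such terms. In all cases, $M_b\lesssim M_s$.

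**Lemma 2.** *Let $Z$ be a block of order $N$. Then*

*(i) $\mathbb E\{\operatorname{Re}\tilde Z\mid\operatorname{Im}Z\}=\mathbb E\{\operatorname{Im}\tilde Z\mid\operatorname{Re}Z\}=0$;*

*(ii) $M_Z(\sigma)\lesssim NM_s(\sigma)$ for all $\sigma$;*

*(iii) $M_{Z_N}(\log\sqrt N)\gtrsim N^{\alpha/2}K$ for $N\ge C$.*

**Proof.** (i) Each sample in $Z$ occurs in exactly one of its real and imaginary parts.

(ii) Given the odd samples, the even residuals are martingale differences, and vice versa. Iterating the last inequality in (9), as in [16], gives $M_{\tilde Z_N}\lesssim NM_s$. Now use (11).

(iii) Put $a_k=(-1)^kv[2k]$. For $S\subset\{1,\dots,N\}$, the sum $\sum_{k\in S}a_k$ is the conditional mean of $\operatorname{Re}\tilde Z_N$ given the odd samples and $\{s[2k]\}_{k\in S}$. Jensen's inequality thus gives, for every choice of signs,

$$\mathbb E\Phi\Big(N^{-1/2}\sum_k\pm a_k\Big)\lesssim\mathbb E\Phi\big(N^{-1/2}|\tilde Z_N|\big).$$

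Average over the signs. By the inequalities of Jensen and Khintchine, the left-hand side becomes at least $c\,\mathbb E\Phi\big((N^{-1}\sum a_k^2)^{1/2}\big)$. By concavity, this is at least $c\,\mathbb E\Phi(v[0])$.

Next, $s[0]$ is a convex combination of $s[-1]$, $s[1]$, and $v[0]/(1-A-B)$. Convexity and stationarity yield $\mathbb E\Phi(v[0])\gtrsim\mathbb E\Phi(s[0])=K$. Since $\mathbb E\Phi(|b|/\sqrt N)\lesssim K/\sqrt N$, the claim follows from (11). ■

Up to boundary terms, the real and imaginary parts of a block regress on each other with the opposite slopes $\pm\mu$. We test this relation at different amplitudes. Write $z=x+iy$ and $x^{\langle a\rangle}=|x|^a\operatorname{sgn}x$, and set

$$q_1=(y+\mu x)\,x^{\langle\alpha-1\rangle},\qquad q_2=(\mu y-x)\,y^{\langle\alpha-1\rangle},\qquad D=q_1+q_2.$$

For a bounded Lipschitz function $\omega$, define

$$Q_\omega(z)=q_1\,\omega(\log|x|)+q_2\,\omega(\log|y|),\qquad \Psi_\omega(z)=Q_\omega(z)-D(z)\,\omega(\log|z|),$$

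where terms that contain $\log0$ are zero. Both are linear in $\omega$, and $\Psi_\omega=0$ for constant $\omega$.

**Lemma 3.** *(i) There is a unit complex number $\upsilon$, on neither axis, such that $D(z)\gtrsim\big(\operatorname{Im}(\bar\upsilon^2z^2)\big)^2$ for $|z|\le1$. By homogeneity, $D\ge0$ everywhere.*

*(ii) The weight $\eta_R(\sigma)=\min\{1,(e^\sigma/R)^{2-\alpha}\}$ satisfies*

$$Q_{\eta_R}(z)\ge\mu R^{\alpha-2}|z|^2\mathbf 1_{|z|\le R},\qquad |Q_{\eta_R}(z)-D(z)|\lesssim R^{\alpha-1}|z|.$$

*(iii) For every $\omega$, we have $|\Psi_\omega(z)|\lesssim\int|\omega'(\sigma)|\,e^{\alpha\sigma}\Phi(e^{-\sigma}|z|)\,d\sigma$.*

The proof is in Appendix A.

**Lemma 4.** *Suppose that $0\le\omega\le\eta_1$ and that $\omega$ vanishes on $[L,\infty)$, where $1\le L\le\sigma_*$. Then every block of order $N$ satisfies*

$$\mathbb E\Psi_\omega(Z)\le\mathbb EQ_\omega(Z)\le CKN^{1-1/\alpha}L.$$

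**Proof.** The first inequality follows from $D\ge0$. Write $Z=X+iY$, and let $V(x)=x^{\langle\alpha-1\rangle}\omega(\log|x|)$, which is bounded. By (11),

$$Q_\omega(Z)=\operatorname{Im}(\tilde Z-b)\,V(X)-\operatorname{Re}(\tilde Z-b)\,V(Y).$$

The terms in $\tilde Z$ have mean zero by Lemma 2(i). Hence,

$$\mathbb EQ_\omega(Z)\lesssim\sum_{n\in\mathbb Z,\ n\le L}\eta_1(n)\,e^{(\alpha-1)n}\,\mathbb E\{|b|\mathbf 1_{|Z|>e^n}\}.$$

Take $\lambda=e^nN^{-1/\alpha}$. By (10) and Lemma 2(ii), the last expectation is at most

$$\lambda\,\mathbb P\{|Z|>e^n\}+\mathbb E\{|b|\mathbf 1_{|b|>\lambda}\}\lesssim\lambda NKe^{-\alpha n}+K\lambda^{1-\alpha}=2KN^{1-1/\alpha}e^{(1-\alpha)n}.$$

Summing over $n$ completes the proof. ■

Our last tool compares a block with its two halves. Put $\vartheta=2^{1/(2\alpha)}$. Fix smooth functions $\chi_1,\chi_2,\chi_3\ge0$ with sum 1 such that $\chi_1=1$ on $(-\infty,1]$, $\chi_3=1$ on $[\vartheta,\infty)$, and $\chi_1',\chi_3'$ have disjoint supports.

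**Lemma 5.** *Let $L\ge1$ and $\omega_m(\sigma)=\chi_m(\sigma/L)$. For all $z,z'\in\mathbb C$, with $w=|z|+|z'|$,*

$$\Psi_{\omega_1}(z)+\Psi_{\omega_1}(z')+\frac14\sum_{n=0}^3Q_{\omega_2}(z+i^nz')+\Psi_{\omega_3}(z+z')\ge-\frac C{L^2}\int_L^{\vartheta L}e^{\alpha\sigma}\Phi(e^{-\sigma}w)\,d\sigma. \tag{12}$$

The proof is in Appendix B.

## VI. Proofs

### A. Proof of Theorem 1

For $j\ge1$, write $N=2^j$, $L_j=\vartheta^j=N^{1/(2\alpha)}$, and $\omega_{m,j}(\sigma)=\chi_m(\sigma/L_j)$. When $L\lesssim L_j$, the bound of Lemma 4 is at most $CNK/L_j$. Define

$$\Gamma_j=-N^{-1}\,\mathbb E\Psi_{\omega_{1,j}}(Z_N).$$

In three claims, we show that this quantity is almost increasing, starts positive, and ends bounded by the tail of $s$.

**Claim 1.** *If $L_{j+2}\le\sigma_*$, then $\Gamma_{j+1}\ge\Gamma_j-CK/L_j$.*

**Proof.** Take expectations in (12) at $(Z_N,Z_N')$ with $L=L_j$. Lemma 2(ii) and (10) bound the integral, and Lemma 4 bounds the four terms in $Q$. We obtain

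$$\mathbb E\Psi_{\omega_{3,j}}(Z_{2N})\ge2N\Gamma_j-CNK/L_j.$$

The weight $\omega_{3,j}+\omega_{1,j+1}-1$ takes values in $[0,1]$ and is supported in $[L_j,L_{j+2}]$. By Lemma 4, the left-hand side is at most $2N\Gamma_{j+1}+CNK/L_j$. ■

**Claim 2.** *If $j\ge C$ and $L_{j+1}\le\sigma_*$, then $\Gamma_j\ge cKN^{\alpha/2-1}-CK/L_j$.*

**Proof.** Let $G(R)=R^{\alpha-2}\,\mathbb E\{|Z_N|^2\mathbf 1_{|Z_N|\le R}\}$ and $R_k=2^k\sqrt N$. Let $n$ be the least integer with $2^{n(\alpha-1)}\ge N$. For large $j$, we have $\log R_n\le L_j/2$. Splitting the range of $|Z_N|$ at $R_0,\dots,R_n$ gives

$$M_{Z_N}(\log R_0)\lesssim\sum_{k=0}^n2^{-k(\alpha-1)}G(R_k)+2^{-n(\alpha-1)}M_{Z_N}(\log R_n).$$

The last term is at most $CK$. By Lemma 2(iii), for large $j$ some $R=R_k$ satisfies $G(R)\gtrsim N^{\alpha/2}K$.

Lemma 4 applies to $\omega=\eta_R+\omega_{1,j}-1$, and

$$-\Psi_{\omega_{1,j}}(z)=Q_{\eta_R}(z)-D(z)\big(1-\omega_{1,j}(\log|z|)\big)-Q_\omega(z).$$

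Use the first bound of Lemma 3(ii) when $|z|\le e^{L_j}$, where the middle term vanishes, and the second bound otherwise. This gives

$$N\Gamma_j\ge\mu G(R)-CR^{\alpha-1}\,\mathbb E\{|Z_N|\mathbf 1_{|Z_N|>e^{L_j}}\}-CNK/L_j.$$

The second term has modulus at most $CNKe^{-(\alpha-1)L_j/2}\lesssim NK/L_j$. ■

**Claim 3.** *If $J\ge1$ is the largest integer with $L_{J+1}\le\sigma_*-1$, then $\Gamma_J\le CM_s(\sigma_*)+CK/L_J$.*

**Proof.** Let $\omega_*$ rise linearly from 0 to 1 on $[\sigma_*-1,\sigma_*]$ and be constant on either side. Since $\sigma_*\lesssim L_J$, Lemma 4 applied to $1-\omega_{1,J}-\omega_*$ gives, with $N=2^J$,

$$N\Gamma_J\le\mathbb E\Psi_{\omega_*}(Z_N)+CNK/L_J.$$

By Lemma 3(iii), Lemma 2(ii), and (9), the expectation is at most $CNM_s(\sigma_*)$. ■

Take $j_0$ large and suppose that $\sigma_*\ge L_{j_0+1}+1$. The three claims yield

$$CM_s(\sigma_*)\ge K\Big(c\,2^{-j_0(1-\alpha/2)}-C\,2^{-j_0/(2\alpha)}\Big).$$

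The two exponents satisfy

$$\frac1{2\alpha}-\Big(1-\frac\alpha2\Big)=\frac{(\alpha-1)^2}{2\alpha}>0.$$

We can therefore fix $j_0$, depending only on $\alpha$, so that $M_s(\sigma_*)\gtrsim K$. If instead $\sigma_*<L_{j_0+1}+1$, then (9) gives $M_s(\sigma_*)\ge e^{(\alpha-2)\sigma_*}K\gtrsim K$. This proves (7).

Finally,

$$M_s(\log R)=\int_0^\infty\Phi'(t)\,t^{-\alpha}\,(Rt)^\alpha\,\mathbb P\{|s(0)|>Rt\}\,dt,$$

and $\Phi'(t)t^{-\alpha}$ is integrable. If $x^\alpha\mathbb P\{|s(0)|>x\}\to0$, then $\mathcal T(R)\to0$, which contradicts (7) for a nonzero process. A finite moment of order $\alpha$ would imply this decay. □

### B. Proof of Theorem 2

**Claim 4.** *If a sequence in $L^p$, $1<p<2$, admits $h$, then $H(\theta)\in\Omega_p$ for all $\theta$.*

**Proof.** Let $U$ be the shift isometry, $Us[k]=s[k+1]$. Choose $f\neq0$ such that $\sum_mf[m]e^{im\varphi}$ is smooth and supported within $\delta$ of $2\theta$. By nondegeneracy, we can normalize $F=\sum_mf[m]s[2m]$ in $L^p$.

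Fix a smooth bump $\psi$ equal to 1 on $[-1,1]$. The Fourier coefficients $d_m$ of $(e^{i\varphi}-e^{2i\theta})\psi((\varphi-2\theta)/\delta)$ are $O(\delta^2/(1+\delta^2m^2))$. Thus, $U^2F-e^{2i\theta}F=\sum_md_mU^{2m}F$ has norm $O(\delta)$. Put $G=e^{-i\theta}UF$. As $\delta\to0$, (3) and stationarity give, in $L^p$,

$$\begin{aligned}
\mathbb E\{G\mid\text{even samples}\}&=\textstyle\sum_kh[k]U^{-k}G=H(\theta)F+o(1),\\
\mathbb E\{F\mid\text{odd samples}\}&=\textstyle\sum_kh[k]U^{-k}F=H(\theta)G+o(1).
\end{aligned}$$

It follows that

$$\tfrac12\,\mathbb E\big\{G\bar F|F|^{p-2}+F\bar G|G|^{p-2}\big\}=H(\theta)+o(1). \tag{13}$$

When $G/F$ or $F/G$ equals $e^{-2u/p-i\varphi}$ with $u\ge0$,

$$\frac{G\bar F|F|^{p-2}+F\bar G|G|^{p-2}}{|F|^p+|G|^p}=\frac{\cosh\big((2/p-1)u+i\varphi\big)}{\cosh u}\in\Omega_p.$$

When exactly one of $F,G$ vanishes, the ratio is 0. Hence, (13) is an average of points of $\Omega_p$ under the probability measure $\frac12(|F|^p+|G|^p)\,d\mathbb P$. This set is closed and convex by Lemma 1. ■

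Claim 4 and Lemma 1 prove necessity in (i). For the constructions, let $u>0$ and $\lambda=e^{-u}/(2\cosh u)$. Define polynomials by $P_0=1$, $P_1(w)=w$, and

$$wP_n(w)=\lambda P_{n+1}(w)+(1-\lambda)P_{n-1}(w),\qquad n\ge1. \tag{14}$$

Every $w\in\mathcal E_{\alpha,u}$ equals $\cosh\zeta/\cosh u$ with $|\operatorname{Re}\zeta|\le\gamma u$. The characteristic roots of (14) are then $e^{u\pm\zeta}$, so

$$\max_{\mathcal E_{\alpha,u}}|P_n|=O\big((n+1)e^{2un/\alpha}\big). \tag{15}$$

**Claim 5.** *The condition in (i) is sufficient.*

**Proof.** For each $\theta$, we construct a nonzero exchangeable pair $(W,W')$ that has all moments below $\alpha$ and satisfies $\mathbb E\{W'\mid W\}=H(\theta)W$. If $H(\theta)\in[-1,1]$, take two symmetric signs with correlation $H(\theta)$. Otherwise, $H(\theta)\in\mathcal E_{\alpha,u}$ for some $u>0$. Let $(n,n')$ equal each of $(k,k+1)$ and $(k+1,k)$, $k\ge0$, with probability proportional to $e^{-2uk}$. Given $n\ge1$, we have $n'=n+1$ with probability $\lambda$. By (14) and (15), $W=P_n(H(\theta))$ and $W'=P_{n'}(H(\theta))$ qualify.

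With an independent uniform phase $\varphi$, set $s_\theta[k]=\operatorname{Re}(e^{i(k\theta+\varphi)}W)$ for even $k$, and use $W'$ for odd $k$. This sequence is stationary, and conditioning on $(\varphi,W)$ proves (3).

Now add independent sequences $s_\theta$ over a countable dense set of $\theta$. Choose positive weights small enough for absolute convergence in each $L^p$, $p<\alpha$. Conditioning on all pairs $(\varphi,W)$ shows that (3) persists. If $\sum f[m]s[2m]=0$ for a real $f\in\ell^1$, then each of its independent centered components vanishes. Hence, $\sum f[m]e^{2im\theta}=0$ on a dense set, and $f=0$. ■

**Claim 6.** *Assertion (ii) holds.*

**Proof.** The open sets $O_u=\{\theta:H(\theta)\in\operatorname{int}\mathcal E_{\alpha,u}\}$ are even and $\pi$-periodic, and they cover $\mathbb R$ by Lemma 1. Take a finite, smooth, even, $\pi$-periodic partition of unity subordinate to them. Each member is the response $\hat g_0$ of a real summable sequence $g_0$ supported on the even integers.

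Fix one member and its $u$. Let $g_n$ have the response $P_n(H)\hat g_0$, so that it is supported on the integers with the parity of $n$. Choose a smooth periodic $\psi$, with values in $[0,1]$ and support in $O_u$, that equals 1 on the support of $\hat g_0$. Then $\hat g_n=P_n(\psi H)\hat g_0$, and the range of $\psi H$ is interior to $\mathcal E_{\alpha',u}$ for some $\alpha'\in(\alpha,2)$. By Wiener's lemma and compactness, the Fourier coefficients of $(w-\psi H)^{-1}$ are bounded in $\ell^1$ for $w\in\partial\mathcal E_{\alpha',u}$. Cauchy's formula and (15) give

$$\|g_n\|_1=O\big((n+1)e^{2un/\alpha'}\big).$$

Let $\nu_{m,n}$, $m\in\mathbb Z$, $n\ge0$, be independent Poisson variables with means $e^{-2un}$, and set

$$s[k]=\sum_{m,n}\nu_{m,n}\,(g_n+g_{n+1})[k-m].$$

Since $\mathbb E\nu_{m,n}^\alpha\le2e^{-2un}$, the series converges absolutely in $L^\alpha$. It is a shift-equivariant function of an i.i.d. sequence, hence stationary and mixing.

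For $m+n$ even, put $t_{m,n}=\nu_{m,n-1}+\nu_{m,n}$, with $\nu_{m,-1}=0$. These sums involve disjoint pairs, and

$$s[k]=\sum_{m+n\text{ even}}\begin{cases}t_{m,n}\,g_n[k-m],&k\text{ even},\\ (\nu_{m,n}g_{n+1}+\nu_{m,n-1}g_{n-1})[k-m],&k\text{ odd}.\end{cases}$$

Given all the $t_{m,n}$, the mean of $\nu_{m,n}$ is $\lambda t_{m,n}$ for $n\ge1$, while $\nu_{m,0}=t_{m,0}$. Thus, (14) yields (3).

Finally, add independent sequences of this kind, one for each member of the partition. If $\sum f[k]s[2k]=0$, the coefficient of every Poisson variable vanishes. In particular, $\sum_kf[k]g_0[2k-m]=0$ for all even $m$. The sequences $g_0$ add up to the unit impulse, so $f=0$. ■

This completes the proof of Theorem 2. □

### C. Proof of Theorem 3

By Theorem 2, $\alpha^*$ is the largest $p\le2$ such that $\mathcal E_{\alpha,u}\subset\Omega_p$. In particular, $\alpha^*\ge\alpha$.

Suppose that $u\le u_\alpha$, and put

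$$m=\sinh^2(\gamma u)\Big(\frac{\gamma}{\tanh(u)\tanh(\gamma u)}-1\Big).$$

We have $m\ge0$ by (6), and $m\le1$ because $\gamma\tanh(\gamma u)\le\tanh u$. Differentiation shows that $u$ is a critical point of $f_{\gamma,m}$, so it is the unique maximizer. For $\gamma'<\gamma$, it follows that $\max f_{\gamma',m}<f_{\gamma,m}(u)$. By Lemma 1, $\mathcal E_{\alpha,u}\not\subset\Omega_p$ for every $p>\alpha$.

Suppose now that $u>u_\alpha$. The constant $\mu_p$ decreases strictly and continuously to $\mu_2=0$, so the right-hand side of (8) equals $\mu_p$ for a unique $p\in(\alpha,2)$. Comparing heights gives $\alpha^*\le p$. Since $\tanh(\gamma u)/\gamma$ decreases with $\gamma$, (6) gives $u_p<u_\alpha<u$. Thus, $\mathcal E_{p,u_p}$ has the same minor axis as $\mathcal E_{\alpha,u}$ and more distant foci. It contains $\mathcal E_{\alpha,u}$, and $\alpha^*=p$. □

## VII. Examples

### A. A Non-Stable Process with the Stable Interpolator

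Let $\kappa>0$ and $1<\alpha<2$. Put

$$\ell(x)=e^{-\kappa x}+e^{(\alpha-1)\kappa x},\qquad F(x)=\frac1{1+e^{-\alpha\kappa x}}.$$

Let $\{t_n\}$ be a Poisson process of unit rate. Attach independently to each point a symmetric sign $\epsilon_n$ and the ordered values $a_n<b_n$ of two independent variables with distribution function $F$. Define

$$s(x)=\sum_n\epsilon_n\,\ell(x-t_n)\,\mathbf 1_{a_n\le x-t_n<b_n}.$$

This process is stationary. The number of pulses that cover a point is Poisson with mean $\int2F(1-F)=2/(\alpha\kappa)$. Thus, $s(0)$ is nonconstant and has an atom at zero, so it is not stable. Its moments of order $1\le p<\alpha$ are finite because $\int\ell^pF(1-F)<\infty$.

To verify (2), condition on all centers, on all endpoints outside $(x_0,x_1]$, and on the sign of each pulse that has such an endpoint. These data determine the samples, and the pulses remain independent. A pulse with both endpoints hidden has mean zero and vanishes at $x_0$ and $x_1$. For any other pulse, a hidden endpoint has the law $F(\cdot-t_n)$ conditioned to $(x_0,x_1]$. The conditional mean of the pulse on $[x_0,x_1]$ is therefore $\ell(x-t_n)$ times an affine function of $F(x-t_n)$. Since $\ell F=e^{(\alpha-1)\kappa x}$, this mean is a combination of $e^{-\kappa x}$ and $e^{(\alpha-1)\kappa x}$, and it agrees with the pulse at $x_0$ and $x_1$. Summing over the pulses proves (2).

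### B. Numerical Values

For $\alpha=1.5$, (6) gives $u_\alpha\approx1.247$, so the threshold in Theorem 3 is $\kappa T\approx3.33$. The parameters $\kappa=5$, $T=1$ of [1, Fig. 3] lie beyond it, and (8) gives $\alpha^*\approx1.54$. The midpoint filter of that experiment is thus also Bayesian for a sequence with a finite moment of order 1.53. By Theorem 1, no nonzero stationary process with that moment obeys the full rule (2).

## VIII. Conclusion

For $1<\alpha<2$, the interpolator of the stable AR(1) process forces averaged tails of order at least $x^{-\alpha}$ on every nonzero integrable stationary process that shares it for all finite sets of samples. For midpoint interpolation from nondegenerate samples, the same kernels generate the region that determines the critical moment of any summable filter. We have not treated $\alpha\le1$, where the stable process is not integrable, and we do not claim a lower bound on the tail probability at every individual level.

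## Appendix A: Proof of Lemma 3

Multiplication of $z$ by $i$ exchanges $(q_1,|x|)$ and $(q_2,|y|)$. In computing $D$ and $Q_\omega$, we may therefore take $y=tx$ with $|t|\le1$.

(i) We have $D=|x|^\alpha d(t)$, where

$$d(t)=\mu(1+|t|^\alpha)+t-t^{\langle\alpha-1\rangle}.$$

On $[-1,0]$, $d\ge\mu$. For $t=e^{-2u/\alpha}$, the ratio $(t^{\alpha-1}-t)/(1+t^\alpha)$ equals $\sinh(\gamma u)/\cosh u$. By (5), $d\ge0$, with a single zero at $r=e^{-2u_\alpha/\alpha}$. Since $d''>0$ on $(0,1]$, we get $d(t)\gtrsim(t-r)^2$ on $[-1,1]$. The claim follows with $\upsilon=(1+ir)/|1+ir|$, because $|z|^\alpha\ge|z|^4$ for $|z|\le1$.

(ii) The ratio $\rho=\eta_R(\log|y|)/\eta_R(\log|x|)$ lies in $[|t|^{2-\alpha},1]$, and

$$Q_{\eta_R}(z)=|x|^\alpha\,\eta_R(\log|x|)\Big[t+\mu+\rho\big(\mu|t|^\alpha-t^{\langle\alpha-1\rangle}\big)\Big].$$

The bracket is affine in $\rho$, with end values $\mu(1+t^2)$ and $d(t)$. Hence, $Q_{\eta_R}\ge0$. For $|z|\le R$, we have $\rho=|t|^{2-\alpha}$ and $Q_{\eta_R}=\mu R^{\alpha-2}|z|^2$. The second bound follows from

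$$|q_1|\lesssim|z||x|^{\alpha-1},\qquad|q_2|\lesssim|z||y|^{\alpha-1}, \tag{16}$$

since only coordinates of modulus below $R$ contribute to $Q_{\eta_R}-D$.

(iii) We have

$$\Psi_\omega(z)=-q_1\int_{\log|x|}^{\log|z|}\omega'-q_2\int_{\log|y|}^{\log|z|}\omega'.$$

On the respective ranges of integration, (16) gives $|q_m|\lesssim|z|e^{(\alpha-1)\sigma}\le e^{\alpha\sigma}\Phi(e^{-\sigma}|z|)$. ■

## Appendix B: Proof of Lemma 5

Assume that $w>0$, and put $\tau=\log w$ and $z_n=z+i^nz'$. The left-hand side of (12) is a fixed number of terms $q\,\omega_m(\sigma_0)$, where $\sigma_0\le\tau$ and, by (16), $|q|\lesssim we^{(\alpha-1)\sigma_0}$. Replace each $\omega_m$ by its tangent line at $\tau$. Each error is at most

$$|q|\int_{\sigma_0}^\tau(\sigma-\sigma_0)|\omega_m''(\sigma)|\,d\sigma\lesssim\int_{-\infty}^\tau|\omega_m''(\sigma)|\,we^{(\alpha-1)\sigma}\,d\sigma.$$

This is within the error allowed by (12), since $\omega_m''$ is $O(L^{-2})$ and is supported in $[L,\vartheta L]$.

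Let $\Theta(z)=q_1\log(|x|/|z|)+q_2\log(|y|/|z|)$. After the replacement, what remains is

$$\bar D\,\omega_2(\tau)+\sum_{m=1}^3\Theta_m\,\omega_m'(\tau), \tag{17}$$

where

$$\bar D=\tfrac14\sum_nD(z_n),\qquad\Theta_1=\Theta(z)+\Theta(z'),\qquad\Theta_3=\Theta(z_0),$$

$$\Theta_2=\tfrac14\sum_n\Big[\Theta(z_n)+D(z_n)\log\frac{|z_n|}w\Big].$$

We claim that

$$|\Theta_m-\Theta(\upsilon)w^\alpha|\lesssim(w^\alpha\bar D)^{1/2},\qquad m=1,2,3. \tag{18}$$

By homogeneity, take $w=1$. With $\zeta=\bar\upsilon z$ and $\zeta'=\bar\upsilon z'$, Lemma 3(i) gives

$$\bar D\gtrsim\tfrac14\sum_n\Big(\operatorname{Im}\big[(\zeta+i^n\zeta')^2\big]\Big)^2=\big(\operatorname{Im}\zeta^2\big)^2+\big(\operatorname{Im}\zeta'^2\big)^2+2|\zeta\zeta'|^2.$$

Let $\mathcal U=\{\pm\upsilon,\pm i\upsilon\}$. The larger of $z,z'$ has modulus at least $1/2$. Hence, the smaller is $O(\bar D^{1/2})$, while the larger one and all the $z_n$ are within $O(\bar D^{1/2})$ of $\mathcal U$. The function $\Theta$ is $O(|z|^\alpha)$, constant on $\mathcal U$, and smooth near $\mathcal U$. This proves (18) when $\bar D$ is small. Otherwise, (18) holds because the $\Theta_m$ are bounded for $w=1$.

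By construction, $\sum_m\omega_m'=0$ and $|\omega_1'|+|\omega_3'|=|\omega_2'|$. Since $\omega_2\ge0$, Taylor's formula gives $(\omega_2')^2\le2\|\omega_2''\|_\infty\,\omega_2\lesssim L^{-2}\omega_2$. Therefore, (17) is nonnegative for $\tau\notin[L,\vartheta L]$, and otherwise it is at least

$$\bar D\omega_2(\tau)-C\big(L^{-2}w^\alpha\bar D\omega_2(\tau)\big)^{1/2}\ge-CL^{-2}w^\alpha.$$

For $\tau\in[L,\vartheta L]$, the integral in (12) is at least $cw^\alpha$. This proves the lemma. ■

## Appendix C: Proof of Proposition 1

Suppose that $s(0)$ and $s(t)$ are linearly dependent for some $t>0$. By stationarity, $s(t)=\pm s(0)$, and $s$ has period $2t$. Adding a distant sample at $x+2nt$ shows that $s(x)$ is itself a combination of any two neighbors. The span then has dimension at most two, which is excluded.

The two interpolation coefficients are thus unique. They are translation invariant and, by the tower property, unaffected by further samples. They are also continuous in the three locations. Indeed, $s$ is continuous in $L^1$, and testing against two suitable bounded continuous functions of the neighbors gives a nonsingular linear system for them.

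For a compact interval $I$, let $\mathcal N_I$ be the span of the two coefficient functions. For $I'\subset I$, the tower property shows that restriction maps $\mathcal N_I$ into $\mathcal N_{I'}$. In terms of end values, this map is a finite product of matrices close to the identity, so it is bijective. The spaces therefore combine into a two-dimensional translation-invariant space $\mathcal N$ of continuous functions on $\mathbb R$. Such a space is the solution space of a second-order differential equation with constant coefficients. Its characteristic roots are real, because no nonzero member has two zeros.

For bounded $\phi$, the function $\mathbb E\{s(x)\phi(s(0))\}$ is bounded and agrees on $x\ge0$ with a member of $\mathcal N$. If no root were negative, it would be constant, so that $\mathbb E\{s(x)\mid s(0)\}=s(0)$. The equality case of Jensen's inequality for $\sqrt{1+t^2}$ would then give $s(x)=s(0)$, which is excluded. One root is therefore negative, and by time reversal the other is positive. Writing a root of largest modulus as $-\kappa$ and the other as $(\alpha-1)\kappa$ gives (2). ■
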